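# A SHORT CONVERGENCE PROOF FOR PROXIMAL SUBGRADIENT METHODS WITH CLARKE-REGULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof of Solodov's convergence theorem for inexact incremental proximal subgradient methods with momentum, in which all functions are merely locally Lipschitz and Clarke-regular. The proof follows the iterates backward from a nonstationary accumulation point, and shows that they must have come from a higher level of the objective. It needs no attraction theorem, differential inclusion, or chain rule along curves. The conditional and projected variants are covered as well.

**Key words.** proximal subgradient methods, incremental methods, Clarke regularity, nonconvex optimization.

**MSC codes.** 90C30, 49J52, 65K05

## 1. Introduction.

This note concerns the problem

$$\min_{x\in D}\ f(x):=\sum_{i=1}^m\big(h_i(x)+g_i(x)\big), \tag{1.1}$$

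with a nonempty closed convex set $D\subset\mathbb R^n$ and locally Lipschitz, Clarke-regular functions $h_i,g_i:\mathbb R^n\to\mathbb R$.

Solodov [12] studied a method for (1.1) that cycles through the components, taking a subgradient step on $h_i$ and an inexact proximal step on $g_i$. Each cycle ends with a momentum step and a projection. His main result [12, Theorem 3.3] says that, for bounded iterates and suitable vanishing stepsizes, the limit values of $f$ are attained at stationary accumulation points and lie in one connected component of the set of stationary values. If that set is nowhere dense, every accumulation point is stationary. We prove this result under the same hypotheses, using only basic properties of subdifferentials and projections.

The difficulty is that a negative subgradient need not be a descent direction. For $f(x)=x_1+2|x_2|$, the origin is not stationary and $u=(1,2)\in\partial f(0)$, yet $f(-tu)=3t>0$ for $t>0$. On the other hand, a nonzero subgradient $u$ of a regular function is always an *ascent* direction, since $f'(x;u)\ge\|u\|^2$. Read in reverse order, the iterates move along subgradients rather than against them. So we look at where the iterates came from, and regularity at a single point gives the estimate we need.

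Let us compare this with earlier approaches. The proof in [12] encodes the algorithm as a set-valued mapping and applies an attraction theorem of Zavriev and Perevozchikov [14] (see also [13]). That theorem contains the whole asymptotic argument and is quoted without proof. The recent analysis of splitting methods in [1] rests on the same theorem.

A second approach interpolates the iterates and passes to a differential inclusion [2, 5, 7, 9]. The closest result of this kind is [9, Theorems 3.2 and 3.5], which also obtains an interval of limit values for a regular Lyapunov function. Its proof uses the Arzelà–Ascoli theorem, weak convergence of derivatives, and an almost-everywhere chain rule, followed by an analysis of level crossings. In [3], closed measures and the chain rule are used instead. Of these ingredients, we keep only a short level-crossing argument.

A third approach, originating with Nurminskii [10], stays in discrete time. It follows the iterates forward until they leave a small ball about a nonstationary point; see [11] for weakly convex functions and [8] for generalized differentiable ones. Those classes provide first-order estimates involving subgradients at points near the center of the ball, which are not part of the definition of regularity.

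Several ideas below are borrowed. Small balls and level crossings come from Nurminskii's approach (see also [5, Section 3.3]). The least-norm vector is a classical device that also appears in [12], and we follow [12] in treating a cycle as one perturbed projected step. The usual proof of the chain rule for regular functions [5, Section 5] applies the subgradient inequality along a curve in both directions of time. Our simplification is to apply only the backward half, directly to the iterates (Lemma 3.1). We have not seen this argument elsewhere. However, we could not consult the proofs in [13, 14] or in Dorofeev's earlier paper [6], and make no priority claim with respect to them.

We finish this section with notation and standard facts. The closed unit ball is $\mathbb B$, the projection onto $D$ is $P_D$, and the normal cone at $x\in D$ is $N_D(x)=\{\nu\mid\langle\nu,y-x\rangle\le0\ \forall y\in D\}$. The mapping $N_D$ has closed graph, $P_D$ is nonexpansive, and

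$$y-P_D(y)\in N_D(P_D(y))\qquad\forall y\in\mathbb R^n. \tag{1.2}$$

The Clarke subdifferential $\partial\varphi$ of a locally Lipschitz function $\varphi$ has nonempty compact convex values and closed graph, and is bounded on bounded sets [4, Section 2.1]. Regularity of $\varphi$ means that its directional derivatives exist and satisfy $\varphi'(x;e)=\max_{v\in\partial\varphi(x)}\langle v,e\rangle$. By the sum rule for regular functions [4, Section 2.3], $f$ is regular and

$$\partial f(x)=\sum_{i=1}^m\big(\partial h_i(x)+\partial g_i(x)\big). \tag{1.3}$$

Set

$$G(x):=\partial f(x)+N_D(x)\quad(x\in D),\qquad S:=\{x\in D\mid 0\in G(x)\}.$$

By the facts above, each $G(x)$ is nonempty, closed and convex, and the stationary set $S$ is closed.

We use regularity of $f$ in the following familiar form. If $z\in D$, $s\in G(z)$ and $\delta>0$, then for all small $r>0$,

$$f(x)\ge f(z)+\langle s,x-z\rangle-\delta\|x-z\|\qquad\forall x\in D\cap(z+r\mathbb B). \tag{1.4}$$

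To see this, write $s=v+\nu$ with $v\in\partial f(z)$ and $\nu\in N_D(z)$, so that $\langle s,x-z\rangle\le\langle v,x-z\rangle$ on $D$. Suppose (1.4) failed at points $z+t_le^l$, with $t_l\downarrow0$ and unit vectors $e^l\to e$. Lipschitz continuity would then give $f'(z;e)\le\langle v,e\rangle-\delta$, contradicting regularity.

As in [12], a set is *$f$-connected* if its image under $f$ is connected. The *$f$-connected components* of $S$ are its maximal $f$-connected subsets, that is, the sets $S\cap f^{-1}(I)$ with $I$ a connected component of $f(S)$. We write $\bar X$ for the set of accumulation points of a sequence $\{x^k\}$.

## 2. The algorithms.

We recall the three methods of [12], with the subgradients in their inexactness conditions written out. Each starts from $x^{-1}=x^0\in D$ and uses parameters $\alpha_k,\beta_k>0$ and $\gamma_k,\varepsilon_{k,i}\ge0$.

**Algorithm 2.1 (basic method).** For $k=0,1,\dots$:

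1. Put $y^{k,0}=x^k$.
2. For $i=1,\dots,m$, take $v_h^{k,i}\in\partial h_i(y^{k,i-1})$, and find $y^{k,i}$ and $v_g^{k,i}\in\partial g_i(y^{k,i})$ with
$$\big\|y^{k,i}-\big(y^{k,i-1}-\alpha_kv_h^{k,i}-\beta_kv_g^{k,i}\big)\big\|\le\varepsilon_{k,i}. \tag{2.1}$$
3. Put
$$x^{k+1}=P_D\big(y^{k,m}+\gamma_k(x^k-x^{k-1})\big). \tag{2.2}$$

Condition (2.1) says that $y^{k,i}$ is stationary, up to the tolerance $\varepsilon_{k,i}$, for the proximal subproblem

$$\min_x\ \beta_kg_i(x)+\tfrac12\|x-y^{k,i-1}+\alpha_kv_h^{k,i}\|^2 .$$

The second method poses this subproblem over $D$, and the third projects after each inner step.

**Algorithm 2.2 (conditional variant).** Proceed as in Algorithm 2.1, replacing (2.1) by

$$\big\|y^{k,i}-P_D\big(y^{k,i-1}-\alpha_kv_h^{k,i}-\beta_kv_g^{k,i}\big)\big\|\le\varepsilon_{k,i}. \tag{2.3}$$

**Algorithm 2.3 (projected variant).** Proceed as in Algorithm 2.1, but in Step 2 find $z^{k,i}$ and $v_g^{k,i}\in\partial g_i(z^{k,i})$ with

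$$\big\|z^{k,i}-\big(y^{k,i-1}-\alpha_kv_h^{k,i}-\beta_kv_g^{k,i}\big)\big\|\le\varepsilon_{k,i}, \tag{2.4}$$

and put $y^{k,i}=P_D(z^{k,i})$.

As in [12], the results concern runs in which these steps can be carried out and all the generated points stay bounded.

## 3. Convergence analysis.

We begin with an arbitrary bounded sequence $\{x^k\}\subset D$ of the form

$$x^{k+1}=x^k-\alpha_ku^k, \tag{3.1}$$

where

$$\alpha_k>0,\qquad\alpha_k\to0,\qquad\sum_k\alpha_k=\infty, \tag{3.2}$$

$$\{u^k\}\text{ is bounded, and }u\in G(x)\text{ for every accumulation point }(x,u)\text{ of }\{(x^k,u^k)\}. \tag{3.3}$$

In particular, $x^{k+1}-x^k\to0$. The key lemma says that such a sequence can reach a nonstationary point only from above.

**Lemma 3.1.** *Let $\{x^k\}\subset D$ be bounded and satisfy (3.1)–(3.3). Suppose that $x^k\to z\notin S$ along an infinite index set $K$. Then, for every sufficiently small $r>0$, the index*

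$$j(k):=\max\{j\le k\mid x^j\notin z+r\mathbb B\}$$

*is defined for all large $k$, tends to infinity, and satisfies*

$$\liminf_{K\ni k\to\infty}f(x^{j(k)})>f(z).$$

*Proof.* Let $s\ne0$ be the least-norm element of the closed convex set $G(z)$. Then $\langle s,u\rangle\ge\|s\|^2$ for all $u\in G(z)$. Choose $M>\sup_k\|u^k\|$ and $\delta>0$ with $2\delta M<\|s\|^2$. For all small $r>0$,

$$\langle s,u^k\rangle\ge2\delta M\qquad\text{whenever }k\ge1/r\text{ and }x^k\in z+r\mathbb B. \tag{3.4}$$

Otherwise, letting $r\to0$ would produce an accumulation point $(z,u)$ of $\{(x^k,u^k)\}$ with $\langle s,u\rangle\le2\delta M<\|s\|^2$, contrary to (3.3).

Fix any $r$ small enough for (1.4) and (3.4). If $1/r\le p\le q$ and $x^p,\dots,x^q$ all lie in the ball $z+r\mathbb B$, then (3.1) and (3.4) give

$$\langle s,x^p-x^q\rangle\ \ge\ 2\delta M\sum_{l=p}^{q-1}\alpha_l\ \ge\ 2\delta\|x^p-x^q\|. \tag{3.5}$$

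The left side is bounded and $\sum_l\alpha_l=\infty$, so no tail of the sequence stays in the ball. Hence $j(k)$ is defined for large $k$ and tends to infinity.

Let $w\in D$ be any accumulation point of $\{x^{j(k)}\}_{k\in K}$. Along the corresponding subsequence, $x^{j(k)+1}\to w$ as well. For large $k\in K$, the point $x^{j(k)}$ is outside the ball, while $x^{j(k)+1},\dots,x^k$ are in it. Therefore $\|w-z\|=r$, and (3.5) with $p=j(k)+1$ and $q=k$ gives $\langle s,w-z\rangle\ge2\delta r$ in the limit. By (1.4),

$$f(w)\ge f(z)+2\delta r-\delta r=f(z)+\delta r.$$

Since $\{x^{j(k)}\}$ is bounded and $f$ is continuous, the lemma follows. ∎

**Theorem 3.2.** *Let $\{x^k\}\subset D$ be bounded and satisfy (3.1)–(3.3). Put $a=\liminf f(x^k)$ and $b=\limsup f(x^k)$. Then*

$$f(S\cap\bar X)=[a,b].$$

*If $a=b$, then $\bar X\subset S$.*

*Proof.* The set $\bar X$ is nonempty and compact, and $f(\bar X)\subset[a,b]$. If $a=b$, a point $z\in\bar X\setminus S$ would give $\limsup f(x^k)>f(z)=b$ by Lemma 3.1, which is impossible. This settles the case $a=b$.

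Let $a<b$. Since $f(S\cap\bar X)$ is compact, it suffices to show that it contains every $c\in(a,b)$. Fix $a'\in(a,c)$. There are infinitely many $l$ with $f(x^l)<a'$. For each of them, take the first $k>l$ with $f(x^k)\ge c$. This gives an infinite set $K$ and indices $l(k)<k$, $k\in K$, such that

$$f(x^{l(k)})<a',\qquad f(x^j)<c\le f(x^k)\quad\text{for }l(k)\le j<k. \tag{3.6}$$

Shrink $K$ so that $x^k\to z\in\bar X$ along $K$. Then $x^{k-1}\to z$ too, so $f(z)=c$ by (3.6).

Suppose $z\notin S$. Apply Lemma 3.1 with $r$ so small that $f>a'$ on $z+r\mathbb B$. For large $k\in K$, this ball contains $x^k$ but not $x^{l(k)}$, so $l(k)\le j(k)<k$. By (3.6), $f(x^{j(k)})<c=f(z)$, contradicting the lemma. Thus $z\in S$. ∎

It remains to check (3.3) for the algorithms. The following observation handles the projections.

**Lemma 3.3.** *Let $y\in D$, $d\in\mathbb R^n$, $\alpha>0$, $x=P_D(y-\alpha d)$ and $u=(y-x)/\alpha$. Then $\|u\|\le\|d\|$ and $u-d\in N_D(x)$.*

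*Proof.* The inequality holds because $P_D$ is nonexpansive and $P_D(y)=y$. The inclusion follows from (1.2), since $(y-\alpha d)-x=\alpha(u-d)$. ∎

We can now prove the main theorem.

**Theorem 3.4** (Solodov [12, Theorem 3.3]). *Suppose that Algorithm 2.1 generates bounded sequences $\{x^k\}$ and $\{y^{k,i}\}$, $i=1,\dots,m$, with parameters satisfying (3.2) and*

$$\beta_k/\alpha_k\to1,\qquad\gamma_k/\alpha_k\to0,\qquad\varepsilon_{k,i}/\alpha_k\to0\quad(i=1,\dots,m). \tag{3.7}$$

*Then $S$ has an $f$-connected component $S^*$ such that $f(S^*\cap\bar X)$ contains every accumulation point of $\{f(x^k)\}$. If $f(S)$ is nowhere dense in $\mathbb R$, then also $\bar X\subset S^*$.*

*Proof.* The subgradients $v_h^{k,i}$ and $v_g^{k,i}$ are bounded, because they are taken at points of a bounded set. Put $d^{k,i}=v_h^{k,i}+v_g^{k,i}$. By (2.1) and (3.7),

$$y^{k,i}=y^{k,i-1}-\alpha_kd^{k,i}+o(\alpha_k). \tag{3.8}$$

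The momentum term is also $o(\alpha_k)$, so (2.2) becomes

$$x^{k+1}=P_D(x^k-\alpha_kd^k),\qquad d^k=\sum_{i=1}^md^{k,i}+o(1).$$

By Lemma 3.3, the vectors $u^k=(x^k-x^{k+1})/\alpha_k$ are bounded and $u^k-d^k\in N_D(x^{k+1})$.

Let $(x^k,u^k)\to(x,u)$ along a subsequence, and refine it so that all $2m$ sequences of subgradients converge. Along it, $x^{k+1}\to x$, and $y^{k,i}\to x$ for every $i$ by (3.8). Closedness of the graphs and (1.3) give $d^k\to d\in\partial f(x)$ and $u-d\in N_D(x)$. Hence $u\in G(x)$, which proves (3.3).

By Theorem 3.2, $f(S\cap\bar X)=[a,b]$, and this interval contains every accumulation point of $\{f(x^k)\}$. It lies in one connected component $I$ of $f(S)$. For $S^*=S\cap f^{-1}(I)$ we have $S^*\cap\bar X=S\cap\bar X$, which proves the first assertion.

If $f(S)$ is nowhere dense, then $[a,b]\subset f(S)$ forces $a=b$. Theorem 3.2 then gives $\bar X=S\cap\bar X\subset S^*$. ∎

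*Remark 3.5.* The second assertion uses only that $f(S\cap\bar X)$ has empty interior. Also, $\gamma_k=O(\alpha_k)$ suffices in (3.7). Indeed, it gives $x^{k+1}-x^k=O(\alpha_k)$, so $x^k-x^{k-1}\to0$ and the momentum term is still $o(\alpha_k)$.

The two variants can be treated together.

**Theorem 3.6** (Solodov [12, Theorems 3.5 and 3.6]). *Under (3.2) and (3.7), the conclusions of Theorem 3.4 hold for every run of Algorithm 2.2 or 2.3 in which all the generated points are bounded.*

*Proof.* Again the subgradients are bounded, and only (3.3) needs checking. Define $d^{k,i}$ and $u^k$ as before. Both methods satisfy the inequality (2.3), since for Algorithm 2.3 it follows from (2.4) and nonexpansiveness. Thus

$$y^{k,i}=P_D(y^{k,i-1}-\alpha_kd^{k,i})+o(\alpha_k).$$

Put $p^{k,0}=x^k$ and $p^{k,i}=P_D(p^{k,i-1}-\alpha_kd^{k,i})$. Nonexpansiveness and induction on $i$ give $y^{k,i}=p^{k,i}+o(\alpha_k)$. Since $p^{k,m}\in D$, (2.2) then gives $x^{k+1}=p^{k,m}+o(\alpha_k)$. With $u^{k,i}=(p^{k,i-1}-p^{k,i})/\alpha_k$, this and Lemma 3.3 yield

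$$u^k=\sum_{i=1}^mu^{k,i}+o(1),\qquad\|u^{k,i}\|\le\|d^{k,i}\|,\qquad u^{k,i}-d^{k,i}\in N_D(p^{k,i}).$$

So $\{u^k\}$ is bounded. Moreover, $p^{k,i}$, $y^{k,i}$ and, in Algorithm 2.3, $z^{k,i}$ are all within $O(\alpha_k)$ of $x^k$.

Let $(x^k,u^k)\to(x,u)$ along a subsequence, refined so that the subgradients and the vectors $u^{k,i}$ converge. By closedness of the graphs, the limit of $u^{k,i}$ lies in $\partial h_i(x)+\partial g_i(x)+N_D(x)$. Summing over $i$ gives $u\in G(x)$, by (1.3) and because $N_D(x)$ is a convex cone. ∎

*Remark 3.7.* For Algorithm 2.3, the boundedness assumption must include the points $z^{k,i}$. Take $n=m=1$, $D=[-1,1]$, $h_1(x)=2x$, $g_1(x)=-x^4/4$, $\beta_k=\alpha_k$ and $\gamma_k=\varepsilon_{k,1}=0$. At $x^k=1$, condition (2.4) reads $\alpha_kz^3-z+1-2\alpha_k=0$. The left side is negative at $z=1$, so there is a root $z>1$. Choosing it at every step gives $x^k=y^{k,1}=1$ for all $k$, although $0\notin G(1)=[1,\infty)$.

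## 4. Concluding remarks.

The convergence theorems of [12] follow from two inequalities. Near a nonstationary point $z$, a fixed linear function decreases along the iterates in proportion to the distance traveled, by (3.5). By (1.4), its increments from $z$ bound those of $f$ from below, to first order. The iterates therefore arrive at $z$ from higher values of $f$. The algorithms enter only through (3.3), so the same proof applies to any method with bounded feasible iterates satisfying (3.1)–(3.3).
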